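# On the Decoding Error of Optimal Gaussian and Lattice Quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantization codebook is also a channel code for the test channel of the rate-distortion problem. We ask how a codebook of minimum distortion performs in this second role. For the i.i.d. Gaussian source with squared error, at any fixed rate $R>0$, we prove that every codebook within $o(1/n)$ of the minimum distortion has error probability tending to $1/2$ on the test channel, and to $0$ at every smaller noise variance. We find the whole transition curve. It is that of the best energy-constrained channel code if and only if $R\le\frac12\log_2 3$ bits. An excess distortion of order $1/n$ already permits any limiting error probability in $(0,1)$. We determine the least excess for error probabilities up to $1/2$. For all error probabilities we give an explicit lower bound, which becomes tight as $R\to\infty$. The same method shows that lattices of minimum normalized second moment attain the Poltyrev limit with optimal dispersion. All results are limits as the block length $n$ grows.

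## I. Introduction

Nearest-neighbor quantization is maximum-likelihood decoding on the backward test channel. A codebook therefore has both a distortion and a decoding error probability $p_e$. Gong and Wang [1] related the two at finite block length. They express the gap to the rate-distortion limit as a multiple of $\Delta/n$, and show that this residue satisfies $\Delta\ge p_e$ in nats. Their argument also gives $\Delta\ge-\ln(1-p_e)$. For the best codebooks $\Delta$ grows like $\frac12\ln n$, so neither inequality excludes $p_e\to1$. We ask whether minimizing the distortion forces a codebook to decode well.

Earlier work on this duality concerns first-order optimality. Wolfowitz [2] built source codes from channel codes, and Schieler and Cuff [3] showed that good source codes imitate the test channel in normalized divergence. Erez, Litsyn and Zamir [4] constructed lattices that are good for both tasks. Closest to our question, Gupta and Verdú [5] showed that random codebooks serve both purposes, but that a sequence of codes achieving the rate-distortion function can fail on the dual channel. As far as we know, the question has not been studied for the actual minimizers. It is sensitive to changes of order $1/n$ in the distortion, since listing each codeword twice costs only that much and destroys reliability. The bounds in [1], [6]–[10] leave gaps of at least this order.

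We show that, for the Gaussian source at a fixed positive rate, the duality is restored at precision $o(1/n)$. Every such quantizer is reliable up to the noise level of the test channel. Its dispersion is optimal for $R\le\frac12\log_23$ bits and strictly worse above. We also replace the inequality of [1] by

$$\Delta\ \ge\ \tfrac12\ln n+c_R+\psi(\epsilon)-o(1)\qquad\text{whenever }p_e\to\epsilon,$$

where $c_R$ and $\psi$ are explicit and $\psi$ vanishes only at $1/2$. The same rate threshold decides whether the codeword norm constraint examined numerically in [1] is free at order $1/n$. Finally, we prove that the best lattice quantizers are good channel codes.

The main step is a lower bound on distortion that counts a codeword only in those noise directions in which it is decoded correctly. It rests on a small random perturbation of the source word and Slepian's inequality. Gaussian comparison was applied to partial coverings by Hoehner and Kur [11], for $e^{o(\sqrt n)}$ antipodal caps; see also Mulgund [12]. The use of invariance under perturbation is inspired by Ruzmaikina and Aizenman [13], and our exclusion of negative correlations is analogous to Talagrand's positivity principle [14]. The upper bound uses isotropic random codebooks, whose optimization is studied in [15].

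Section II fixes the notation. Sections III and IV prove the lower and upper bounds. Section V applies them to Gaussian quantizers, Section VI treats lattices, and Section VII concludes. Standard facts (F1)–(F4) are listed in the Appendix.

## II. Background and Problem Statement

Let $\mathbf x\sim\mathcal N(0,I_n)$. Fix a rate $R>0$ in nats, and put

$$Q=\lceil e^{nR}\rceil,\qquad D=e^{-2R},\qquad P=1-D,\qquad \tau=2D/P .$$

Thus $\tau\ge1$ exactly when $R\le\frac12\ln3$. We write $\varphi_s$ for the $\mathcal N(0,s)$ density, $\varphi=\varphi_1$, $\Phi$ for its distribution function, $\bar\Phi=1-\Phi$, and $\gamma$ for Euler's constant. Positive constants $c,C$ do not depend on $n$ or on the codebook.

A codebook is a list $\mathbf y_1,\dots,\mathbf y_Q\in\mathbb R^n$. Its nearest-neighbor regions are $\mathcal R_j$, with ties going to the smallest index. Its distortion is $D^n=\frac1n\mathbb E\min_j\|\mathbf x-\mathbf y_j\|^2$. With

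$$\ell_j(\mathbf x)=\frac{\|\mathbf x\|^2}{2}-\frac{\|\mathbf x-\mathbf y_j\|^2}{2D},$$

the residue of [1] is

$$\Delta=\frac n{2D}(D^n-D)=-\mathbb E\max_j\ell_j(\mathbf x).\tag{1}$$

A sequence of codebooks is *asymptotically optimal* if $D^n$ is within $o(1/n)$ of the infimum over all codebooks of size $Q$.

Now transmit a uniformly chosen codeword, add white Gaussian noise of variance $D(1-h\sqrt{2/n})$, and decode with the regions $\mathcal R_j$. Call the error probability $p_e(h)$. The test channel is $h=0$. Its output density for input $\mathbf y_j$ is $e^{nR+\ell_j}$ times the source density. Hence, if $\mathbb E_j$ denotes expectation under this output law,

$$\mathbb E\sum_jF_j(\mathbf x)=e^{-nR}\sum_j\mathbb E_j\big[e^{-\ell_j}F_j\big]\qquad\text{for all }F_j\ge0.\tag{2}$$

Define $u_j$ by $\|\mathbf y_j\|^2=P(n+\sqrt{2n}\,u_j)$. The *norm profile* $\mu_n$ is the empirical law of the $u_j$. For a probability measure $\mu$ on $[-\infty,\infty]$, let

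$$e_\mu(h)=\int\bar\Phi\Big(\frac{u+h}{\sqrt{1+\tau}}\Big)\,d\mu(u),$$

and let $\varphi_\tau*\mu$ be the convolution with the restriction of $\mu$ to $\mathbb R$. Finally, for bounded $w\ge0$, put

$$J(w)=\int\varphi\ln\frac\varphi w,\qquad \beta_n=P\sqrt{n/2},\qquad B_n=\ln\beta_n+\tfrac12\ln(2\pi e)-\gamma .$$

## III. A Lower Bound on Quantization Distortion

### A. A Bound on the Largest Score

The following statement will serve for both Gaussian and lattice quantizers. For each $n$, suppose we are given a random point $\mathbf x$, finitely many real score functions $s_j$, deterministic numbers $\rho_{jk}$, and a set $\mathcal M(\mathbf x)$ of *marked* indices. Write

$$m(\mathbf x)=\max_js_j(\mathbf x),\qquad \mathcal L_K(\mathbf x)=\{j:s_j(\mathbf x)\ge-K\}.$$

We assume three conditions.

**(A1)** For every real $t$, $\limsup_n\mathbb E\,\#\{j:s_j\ge t\}\le Ce^{-t}$. For large $n$ and all $t\ge0$, $\mathbb P(m\ge t)\le Ce^{-t/2}$. There is $I\ge0$ such that, for every continuous compactly supported $F\ge0$,

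$$\limsup_n\mathbb E\sum_{j\in\mathcal M(\mathbf x)}F(s_j)\le I\int F(t)e^{-t}dt .$$

**(A2)** For every $K>0$ there are an exchangeable pair $(\mathbf x,\mathbf x^+)$, unit vectors $\mathbf e_j$ determined by $\mathbf x$, and a standard Gaussian vector $\mathbf g$ independent of $\mathbf x$, such that

$$s_j(\mathbf x^+)=s_j(\mathbf x)-\frac K2+\sqrt K\langle\mathbf e_j,\mathbf g\rangle+o_P(1),\qquad \langle\mathbf e_j,\mathbf e_k\rangle=\rho_{jk}+o_P(1).$$

Here the largest error over $j,k\in\mathcal L_K(\mathbf x)$ tends to zero in probability.

**(A3)** For every $K$, with probability tending to one, each $j\in\mathcal L_K(\mathbf x)$ has a partner $k\in\mathcal M(\mathbf x)$ with $s_k(\mathbf x)\ge s_j(\mathbf x)$ and $\rho_{jk}\ge1-o(1)$.

**Theorem 1.** *Under (A1)–(A3), $\limsup_n\mathbb E\,m(\mathbf x)\le\gamma+\ln I$.*

*Proof.* Call an event depending on $n$ and $K$ *negligible* if $\lim_{K\to\infty}\limsup_n$ of its probability is zero. By (A1), each list $\mathcal L_K(\mathbf x)$ has size bounded in probability.

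*Step 1: three negligible events.* For fixed $M$, these are

$$\mathcal L_M(\mathbf x^+)\not\subset\mathcal L_K(\mathbf x),\qquad m(\mathbf x)>\frac K4,\qquad \sum_{j:\,|s_j(\mathbf x)|\le K}e^{s_j(\mathbf x)}>K^2.\tag{3}$$

By exchangeability, the first has the same probability as $\mathcal L_M(\mathbf x)\not\subset\mathcal L_K(\mathbf x^+)$. This requires one of a bounded number of asymptotically $\mathcal N(-K/2,K)$ increments to fall below $M-K$. The second is negligible by (A1). The sum in the third has mean $O(K)$, by (A1) applied to unit intervals.

*Step 2: high scores are not negatively correlated.* Fix $M$ and $\varepsilon>0$, and put $\sigma_j=s_j(\mathbf x)-K/2+\sqrt K\langle\mathbf e_j,\mathbf g\rangle$. Suppose $\mathcal L_M(\mathbf x^+)$ contains $j,k$ with $\rho_{jk}\le-\varepsilon$. Outside a negligible event, both lie in $\mathcal L_K(\mathbf x)$, with $\langle\mathbf e_j,\mathbf e_k\rangle\le-\varepsilon/2$ and $\sigma_j+\sigma_k\ge-2M-1$. We have

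$$\mathbb E\big[e^{\sigma_j+\sigma_k}\,\big|\,\mathbf x\big]=e^{s_j(\mathbf x)+s_k(\mathbf x)}e^{K\langle\mathbf e_j,\mathbf e_k\rangle}.$$

If $\mathbf x$ avoids the last two events in (3), Markov's inequality bounds the conditional probability that such a pair exists by $e^{2M+1}K^4e^{-\varepsilon K/2}$. Since $\mathbf x^+$ has the law of $\mathbf x$ and $K$ is arbitrary,

$$\mathbb P\big(\rho_{jk}\le-\varepsilon\text{ for some }j,k\in\mathcal L_M(\mathbf x)\big)\to0.\tag{4}$$

*Step 3: comparison with independent scores.* Fix $K$. By (4) and (A2), there is $\varepsilon_n\to0$ such that $\langle\mathbf e_j,\mathbf e_k\rangle\ge-\varepsilon_n$ on $\mathcal L_K(\mathbf x)$ with probability tending to one. With an independent standard normal $g_0$, define

$$\xi_j=\frac{\langle\mathbf e_j,\mathbf g\rangle+\sqrt{\varepsilon_n}\,g_0}{\sqrt{1+\varepsilon_n}} .$$

Given such an $\mathbf x$, these are standard normals with nonnegative correlations.

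Let $t'<t$, and suppose $m(\mathbf x^+)>t$. Outside a negligible event, the maximizing index $j$ lies in $\mathcal L_K(\mathbf x)$. Its partner $k$ has $\|\mathbf e_j-\mathbf e_k\|=o_P(1)$, and therefore satisfies $s_k(\mathbf x)-K/2+\sqrt K\xi_k>t'$, again outside a negligible event. By (F3), the conditional probability that no marked $k\in\mathcal L_K(\mathbf x)$ satisfies this inequality is at least

$$\prod_k\big(1-p(s_k(\mathbf x))\big),\qquad p(s)=\Phi\Big(\frac{s-t'-K/2}{\sqrt K}\Big).$$

When $m(\mathbf x)\le K/4$, the product is at least $\exp\big(-S/(1-p(K/4))\big)$, where $S$ is the sum of $p(s_k)$ over marked $k$ with $|s_k|\le K$. By (A1),

$$\limsup_n\mathbb ES\le I\int p(s)e^{-s}ds=Ie^{-t'} .$$

Apply Jensen's inequality, and let $n\to\infty$, then $K\to\infty$, then $t'\uparrow t$. Since $p(K/4)\to0$, we obtain

$$\liminf_n\mathbb P(m\le t)\ge\exp(-Ie^{-t}).$$

For $I>0$, the right side is a Gumbel distribution function with mean $\gamma+\ln I$. The tail bound in (A1) and Fatou's lemma give the claim. If $I=0$, apply this with every positive $I$. ∎

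### B. Distortion and Decoding Error

Write $\mathbf x=\mathbf y_j+r\omega$ with $\|\omega\|=1$, and define

$$a=\frac{\sqrt n\langle\omega,\mathbf y_j\rangle}{\|\mathbf y_j\|},\qquad b=\frac{r^2/D-n}{\sqrt{2n}},\qquad v=\frac{\|\mathbf x\|^2-n}{\sqrt{2n}},\qquad v_j(\omega)=u_j+\sqrt\tau\,a .$$

If $\mathbf y_j=0$, use any fixed unit vector in place of $\mathbf y_j/\|\mathbf y_j\|$. Expanding $\|\mathbf x\|^2$ gives the exact identities

$$\ell_j=\sqrt{n/2}\,(v-b)=\beta_n\Big[u_j-b+a\sqrt{\tau\big(1+u_j\sqrt{2/n}\big)\big(1+b\sqrt{2/n}\big)}\Big].\tag{5}$$

Thus, along a typical ray from $\mathbf y_j$, the function $\ell_j$ crosses zero near $b=v_j(\omega)$.

Call $\omega$ *clear* for $j$ if $\mathcal R_j$ contains every point of this ray with $b\le v_j(\omega)-n^{-1/4}$. With $\omega$ uniform on the sphere, define the measure

$$w_n(A)=\frac1Q\sum_j\mathbb P\big(\omega\text{ is clear for }j,\ v_j(\omega)\in A\big).$$

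This one measure controls both the distortion and the decoding error.

**Theorem 2.** *Every sequence of codebooks has a subsequence along which $\mu_n$ tends to a probability measure $\mu$ on $[-\infty,\infty]$, and $w_n$ tends vaguely to a density $w\le\varphi_\tau*\mu$. Along it, for every real $h$,*

$$\liminf(\Delta-B_n)\ge J(w),\tag{6}$$

$$\liminf\big(1-p_e(h)\big)\ge\int w(v)\Phi(v+h)\,dv,\tag{7}$$

$$\liminf p_e(h)\ge e_\mu(h)\ge\int w(v)\bar\Phi(v+h)\,dv.\tag{8}$$

*Proof.* The subsequence exists by compactness. The measure $w_n$ is dominated by the law of $u+\sqrt\tau a$, with $u\sim\mu_n$ independent of $a$. By (F1), this law tends vaguely to $\varphi_\tau*\mu$.

*Step 1: proof of (7).* The channel noise has independent length and direction, and its $b$ tends in law to $\mathcal N(-h,1)$. Decoding succeeds if the direction is clear and $b\le v_j(\omega)-n^{-1/4}$. Hence $1-p_e(h)\ge\int\Phi(v+h)\,dw_n(v)-o(1)$.

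*Step 2: proof of (8).* We use the information-spectrum converse [16]. Since the regions are disjoint, the probability on the test channel that the transmitted index $j$ is decoded correctly and has $\ell_j\le-n^{1/4}$ is at most $e^{-n^{1/4}}$. The likelihood ratio of channel $h$ to the test channel has second moment $(1-2h^2/n)^{-n/2}=O(1)$. So this probability also vanishes on channel $h$, where we get

$$p_e(h)\ge\mathbb P(\ell_j\le-n^{1/4})-o(1).$$

By (5), the conditional probability given $j$ is $\bar\Phi\big((u_j+h)/\sqrt{1+\tau}\big)+o(1)$, uniformly for bounded $u_j$. It is arbitrarily close to one when $u_j$ is sufficiently negative. This proves the first inequality in (8). The second follows from $w\le\varphi_\tau*\mu$.

*Step 3: scores and condition (A1).* Let $f$ be Lipschitz and bounded away from $0$ and $\infty$. Put

$$s_j=\ell_j+\ln\beta_n+\ln f(v),\qquad \rho_{jk}=1-\frac{\|\mathbf y_j-\mathbf y_k\|^2}{2nPD}.$$

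Mark $j$ if the direction of $\mathbf x-\mathbf y_j$ is clear for $j$.

Call $j$ *regular* at $\mathbf x$ if $|a|,|b|,|\ell_j|\le\ln n$. For regular $j$, (5) gives $|u_j|\le C\ln n$ and

$$b=v_j(\omega)+O\Big(\frac{\ln^2n}{\sqrt n}\Big),\qquad v=b+O\Big(\frac{\ln n}{\sqrt n}\Big).\tag{9}$$

For such $u_j$ and $a$, we also have $\partial\ell_j/\partial b=-\beta_n(1+o(1))$ throughout $|b|\le\ln n$.

On $\{s_j\ge t\}$ we have $e^{-\ell_j}\le C\beta_ne^{-t}$. Let $t$ be bounded below and $n$ be large. By (2) and (F1), the expected number of irregular indices with $s_j\ge t$ is at most

$$C\beta_ne^{-t}e^{-c\ln^2n}+C\min(n^{-1},\beta_ne^{-t}).\tag{10}$$

The second term accounts for $\ell_j>\ln n$. The bound (10) tends to zero, and is at most $Ce^{-t/2}$ for $t\ge0$.

For regular indices, apply (2), fix $\omega$, and change variables from $b$ to $z=\ell_j+\ln\beta_n$. Then $e^{-\ell_j}|db|=(1+o(1))e^{-z}dz$, and the density of $b$ is $\varphi(b)+o(1)$ uniformly. So the expected number of regular indices with $s_j\ge t$ is at most $Ce^{-t}$. The same substitution and (9) give

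$$\mathbb E\sum_{j\in\mathcal M(\mathbf x)}F(s_j)\le\iint F\big(z+\ln f(v)\big)e^{-z}dz\;\varphi(v)\,dw_n(v)+o(1).$$

Thus (A1) holds with $I=\int\varphi fw$. Moreover, with probability tending to one, $\mathcal L_K(\mathbf x)$ has at most $\ln n$ members, all regular. We work on this event in Steps 4 and 5.

*Step 4: condition (A2).* Let $\perp$ denote projection orthogonal to $\mathbf x$. With $\delta^2=KD/(nP)$, set

$$\mathbf x^+=\sqrt{1-\delta^2}\,\mathbf x+\delta\|\mathbf x\|\frac{\mathbf g^\perp}{\|\mathbf g^\perp\|},\qquad \mathbf e_j=\frac{\mathbf y_j^\perp}{\|\mathbf y_j^\perp\|}.$$

Given their common norm, $\mathbf x$ and $\mathbf x^+$ are a uniformly random pair at a fixed angle. They are therefore exchangeable, and $s_j(\mathbf x^+)-s_j(\mathbf x)=\langle\mathbf x^+-\mathbf x,\mathbf y_j\rangle/D$. For regular $j$,

$$\|\mathbf x\|^2\sim n,\qquad\langle\mathbf x,\mathbf y_j\rangle\sim nP,\qquad\|\mathbf y_j^\perp\|^2\sim nPD .$$

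Substitution gives the first relation in (A2). The components of two regular codewords along $\mathbf x$ differ by $o(\sqrt n)$, which gives the second.

*Step 5: condition (A3).* A marked index is its own partner. Let $j\in\mathcal L_K(\mathbf x)$ be unmarked. By (9), some point

$$\mathbf x'=(1-\eta)\mathbf x+\eta\mathbf y_j,\qquad cn^{-3/4}\le\eta\le1,$$

lies in another region $\mathcal R_k$. The difference $\|\mathbf x'-\mathbf y_k\|^2-\|\mathbf x'-\mathbf y_j\|^2$ is affine in $\mathbf x'$ and is at most zero. Hence

$$\eta\|\mathbf y_j-\mathbf y_k\|^2\le(1-\eta)\big(\|\mathbf x-\mathbf y_j\|^2-\|\mathbf x-\mathbf y_k\|^2\big).\tag{11}$$

Either $s_k>s_j$, or $\mathbf y_k=\mathbf y_j$ and $k<j$. In both cases $k\in\mathcal L_K(\mathbf x)$, so $k$ is regular and $\|\mathbf y_j-\mathbf y_k\|^2\le Cn^{3/4}\ln n$.

Repeat this step while the current index is unmarked. No index recurs, so we reach a marked one within $\ln n$ steps. The total distance travelled is $o(\sqrt n)$, which proves (A3).

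*Step 6: proof of (6).* Theorem 1 and (1) yield

$$\liminf(\Delta-\ln\beta_n+\gamma)\ge\int\varphi\ln f-\ln\int\varphi fw .$$

By bounded almost-everywhere approximation, this extends to $f=1/(w+\varepsilon)$. The right side is then at least $-\int\varphi\ln(w+\varepsilon)$. Let $\varepsilon\downarrow0$. ∎

## IV. An Upper Bound on Quantization Distortion

The next result shows that all three bounds of Theorem 2 can be met at once.

**Theorem 3.** *For every probability measure $\mu$ on $\mathbb R$, there are codebooks with $\mu_n\to\mu$ and*

$$\Delta-B_n\to J(\varphi_\tau*\mu)<\infty,\qquad p_e(h)\to e_\mu(h)\quad\text{for all }h .$$

*If $\mu$ is supported on $(-\infty,0]$, they can be chosen with $\|\mathbf y_j\|^2\le nP$.*

*Proof.* Let the $u_j$ be equally spaced quantiles of $\mu$, truncated to $[-\ln n,\ln n]$. Draw the codeword directions independently and uniformly. The cosines $c_j$ of the angles between $\mathbf x$ and $\mathbf y_j$ are then i.i.d. and independent of $\mathbf x$. Put

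$$t_j=\frac{n\sqrt P}{D}(c_j-\sqrt P)+\ln\beta_n,\qquad\lambda_j=\frac{\|\mathbf x\|\|\mathbf y_j\|}{n\sqrt P}.$$

Direct expansion gives

$$\ell_j+\ln\beta_n=\lambda_jt_j+(1-\lambda_j)\ln\beta_n-\frac{(\sqrt P\|\mathbf x\|-\|\mathbf y_j\|)^2}{2D}.\tag{12}$$

By (F2),

$$Q\,\mathbb P(t_j>t)\to\frac{e^{-t}}{\sqrt{2\pi\tau}}\ \text{ locally uniformly},\qquad Q\,\mathbb P(t_j>-t)\ge ce^{ct}\ \text{ for }0\le t\le cn.\tag{13}$$

Let $m$ be the maximum of (12) over $j$. For bounded $v$ and $u_j$, the expression (12) exceeds $t$ exactly when $t_j>t+(v-u_j)^2/(2\tau)+o(1)$. Independence therefore gives, locally uniformly in $v$,

$$\mathbb P(m\le t\mid v)\le\exp\big(-e^{-t}(\varphi_\tau*\mu)(v)\big)+o(1).\tag{14}$$

To control the negative part of $m$, choose $A$ such that at least half of the indices have $|u_j|\le A$. Let $t^*$ be the largest $t_j$ among them. By (13), $\mathbb P(t^*\le-t)\le\exp(-ce^{ct})$ for $0\le t\le cn$. Also $t^*\ge-Cn$ always. So the negative part of $t^*$ has bounded fourth moment.

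For these indices, both $\sqrt n\,|\lambda_j-1|$ and $\big|\sqrt P\|\mathbf x\|-\|\mathbf y_j\|\big|$ are at most $C\big(1+\big|\|\mathbf x\|-\sqrt n\big|\big)$. By (12), the negative part of $m$ is bounded in $L^2$. We may thus integrate (14) to get

$$\liminf\mathbb Em\ge\gamma+\int\varphi\ln(\varphi_\tau*\mu).$$

The integral is finite because $(\varphi_\tau*\mu)(v)\ge ce^{-Cv^2}$.

Choose a realization whose residue is at most the mean. Then $\limsup(\Delta-B_n)\le J(\varphi_\tau*\mu)$. Along any subsequence from Theorem 2, inequality (6) and $w\le\varphi_\tau*\mu$ force $w=\varphi_\tau*\mu$ almost everywhere. The lower bounds in (7) and (8) then sum to one, and both stated limits follow. ∎

## V. Gaussian Quantizers as Channel Codes

### A. Optimal Quantizers

Define

$$\tau^*=\max(1,\tau),\qquad \mu^*=\mathcal N(0,\tau^*-\tau),\qquad J^*=\tfrac12\Big(\ln\tau^*+\frac1{\tau^*}-1\Big).$$

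**Theorem 4.** *Fix $R>0$. The infimum of $\Delta$ is $B_n+J^*+o(1)$. Every asymptotically optimal sequence has $\mu_n\to\mu^*$ and*

$$p_e(h)\to\bar\Phi\Big(\frac h{\sqrt{1+\tau^*}}\Big)\qquad\text{for every real }h.\tag{15}$$

*In particular, its error probability tends to $1/2$ on the test channel, and to $0$ at every fixed noise variance below $D$.*

*Proof.* Put $w^*=\varphi_{\tau^*}=\varphi_\tau*\mu^*$, so that $J(w^*)=J^*$. For every $u$,

$$\int\frac{\varphi(v)\varphi_\tau(v-u)}{w^*(v)}\,dv=\begin{cases}1,&\tau\le1,\\ e^{-u^2(\tau-1)/(2\tau^2)},&\tau>1.\end{cases}$$

Both values are at most one. Hence every $w\le\varphi_\tau*\mu$ satisfies

$$J(w)-J^*=-\int\varphi\ln\frac w{w^*}\ge\int\varphi\Big(1-\frac w{w^*}\Big)\ge0,$$

and $J(w)=J^*$ only if $w=w^*$. Theorems 2 and 3 now give the infimum.

For an asymptotically optimal sequence, (6) forces $w=w^*$ along every subsequence from Theorem 2. Since $w^*$ has mass one, $\varphi_\tau*\mu=w^*$, and characteristic functions give $\mu=\mu^*$. Then (7) and (8) give (15).

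Each nonempty region is convex and contains its codeword, so the error probability is nondecreasing in the noise variance. Letting $h\to\infty$ proves the last claim. ∎

*Remark 1.* All but a vanishing fraction of the codewords have energy $n(P+o(1))$, and the test channel has capacity $R$ at power $P$. Optimal quantizers thus achieve capacity after deleting that fraction. Among codes with $\|\mathbf y_j\|^2\le nP$, the best limiting error probability is $\bar\Phi(h/\sqrt{1+\tau})$. This is the normal approximation of [17], and it also follows from (8) and Theorem 3. It agrees with (15) if and only if $R\le\frac12\ln3$.

For example, at $h=3$ the two limits are as follows.

| Rate in bits | $\tau$ | Optimal quantizer | Best energy-constrained code |
|---|---|---|---|
| 1/2 | 2 | 0.042 | 0.042 |
| 1 | 2/3 | 0.017 | 0.010 |
| 2 | 2/15 | 0.017 | 0.0024 |

*Remark 2.* The precision $o(1/n)$ cannot be relaxed to $O(1/n)$. Run the construction of Theorem 3 with $\mu^*$ and $\lfloor Q/2\rfloor$ codewords, and fill the list with repetitions. This halves the exponent in (14), so the residue exceeds the infimum by at most $\ln2+o(1)$. Yet the error probability is at least $1/2$ at every noise level.

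### B. The Trade-off on the Test Channel

For $0<\epsilon<1$, let $\Psi_R(\epsilon)$ be the infimum of $\liminf(\Delta-B_n)$ over all codebook sequences with $p_e(0)\to\epsilon$. With $L_\alpha(t)=\alpha t+(1-\alpha)(1-t)$, define

$$\psi(\epsilon)=\max_{0\le\alpha\le1}\int_0^1\ln\frac{L_\alpha(t)}{L_\alpha(\epsilon)}\,dt .$$

Jensen's inequality gives $\psi(1/2)=0$. Differentiating at $\alpha=1/2$ shows that $\psi>0$ elsewhere. The choices $\alpha=0,1$ give $\psi(\epsilon)\ge-1-\ln\min(\epsilon,1-\epsilon)$.

**Theorem 5.** *For $R>0$ and $0<\epsilon<1$,*

$$\psi(\epsilon)\le\Psi_R(\epsilon)\le\inf\big\{J(\varphi_\tau*\mu):\ \mu(\mathbb R)=1,\ e_\mu(0)=\epsilon\big\}.\tag{16}$$

*The second inequality is an equality for $\epsilon\le1/2$. For every $\epsilon$, $\Psi_R(\epsilon)\to\psi(\epsilon)$ as $R\to\infty$.*

*Proof.* The upper bound is Theorem 3. For the lower bound, apply Theorem 2 within a subsequence that attains the lower limit. By (7) and (8), $\int w\,L_\alpha(\bar\Phi)\le L_\alpha(\epsilon)$. Jensen's inequality gives

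$$J(w)=\int_0^1\ln L_\alpha(t)\,dt-\int\varphi\ln\frac{w\,L_\alpha(\bar\Phi)}\varphi\ge\int_0^1\ln L_\alpha(t)\,dt-\ln L_\alpha(\epsilon).$$

Together with (6), this proves (16).

Let $\epsilon\le1/2$. The limiting profile $\mu$ has $e_\mu(0)\le\epsilon$ and $J(\varphi_\tau*\mu)\le J(w)$. Move its mass at $\pm\infty$, and a fraction $\delta$ of the rest, to a point $A$. For large $A$, the new measure still has $e_\mu(0)\le\epsilon$, and $J$ has grown by at most $-\ln(1-\delta)$. Now mix with $\mu^*$ until $e_\mu(0)=\epsilon$. This does not increase $J$, because $J$ is convex and $\mu^*$ is the minimizer. Letting $\delta\to0$ proves the equality.

For the last claim, note that the maximizing $\alpha$ in $\psi$ is interior, since the derivative tends to $+\infty$ at $0$ and to $-\infty$ at $1$. Put $w_\epsilon=\varphi\,L_\alpha(\epsilon)/L_\alpha(\bar\Phi)$. The first-order condition and this definition give

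$$\int w_\epsilon(2\bar\Phi-1)=2\epsilon-1,\qquad\int w_\epsilon L_\alpha(\bar\Phi)=L_\alpha(\epsilon).$$

Hence $\int w_\epsilon=1$ and $\int w_\epsilon\bar\Phi=\epsilon$. Also $J(w_\epsilon)=\psi(\epsilon)$.

Let $\mu$ be the translate of $w_\epsilon$ that has $e_\mu(0)=\epsilon$. As $R\to\infty$, both $\tau$ and the translation tend to zero. Since $w_\epsilon/\varphi$ is bounded away from $0$ and $\infty$, dominated convergence gives $J(\varphi_\tau*\mu)\to\psi(\epsilon)$. ∎

### C. Bounded Codebooks

At rate $1/2$ bit, Gong and Wang observed numerically that the constraint $\|\mathbf y_j\|^2\le nP$ barely changes their bounds. At order $1/n$, its cost depends on the rate.

**Theorem 6.** *Under the constraint $\|\mathbf y_j\|^2\le nP$, the infimum of $\Delta$ is $B_n+J^-+o(1)$, where $J^-$ is the infimum of $J(\varphi_\tau*\mu)$ over probability measures on $(-\infty,0]$. Moreover, $J^-=J^*$ if and only if $R\le\frac12\ln3$.*

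*Proof.* The formula follows from (6) and Theorem 3, since moving mass from $-\infty$ to $0$ cannot increase $J$. If $\tau\ge1$, then $\mu^*$ is the point mass at zero, which is admissible. If $\tau<1$ and $J^-=J^*$, some constrained sequence would be asymptotically optimal. By Theorem 4, its norm profile would tend to a nondegenerate Gaussian law, contradicting $u_j\le0$. ∎

## VI. Lattice Quantizers

Let $\Lambda_n\subset\mathbb R^n$ have unit covolume, and let $r_n$ be the radius of the ball of unit volume. The normalized second moment is $G(\Lambda_n)=\frac1n\mathbb E\,\mathrm{dist}(\mathbf x,\Lambda_n)^2$, with $\mathbf x$ uniform modulo $\Lambda_n$. Zador's random-coding value [9] is $Z_n=r_n^2\,\Gamma(1+2/n)/n$.

In this section, $p_e(h)$ is the error probability of nearest-point decoding in white Gaussian noise of variance $(r_n^2/n)(1-h\sqrt{2/n})$. Note that $r_n^2/n$ tends to the Poltyrev limit $1/(2\pi e)$ [18].

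**Theorem 7.** *If $G(\Lambda_n)\le Z_n\big(1+(2E+o(1))/n\big)$ for a constant $E\ge0$, then for every real $h$,*

$$e^{-E}\Phi(h)\le\liminf\big(1-p_e(h)\big)\le\limsup\big(1-p_e(h)\big)\le\Phi(h).$$

*In particular, if $G(\Lambda_n)$ is within $o(1/n)$ of its infimum over lattices, then $p_e(h)\to\bar\Phi(h)$.*

This limit is the optimal dispersion curve for infinite constellations [19].

*Proof.* Among sets of unit volume, the centered ball has the largest Gaussian measure. This gives the upper bound.

Call $\omega$ clear if $(1-n^{-3/4})r_n\omega$ lies in the closed Voronoi cell. Pass to a subsequence along which the fraction of clear directions tends to $\theta$. By convexity of the cell and independence of the noise length and direction, $\liminf(1-p_e(h))\ge\theta\Phi(h)$. It remains to show that $\theta\ge e^{-E}$.

Choose an integer $N$ such that $N\Lambda_n$ has minimum distance above $10r_n$. Let $\mathbf x$ be uniform on the torus $\mathbb R^n/N\Lambda_n$, and let the $\mathbf y_j$ be the points of $\Lambda_n/N\Lambda_n$. Using torus distances, put

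$$s_j=-n\ln\frac{\|\mathbf x-\mathbf y_j\|}{r_n},\qquad\rho_{jk}=1-\frac{\|\mathbf y_j-\mathbf y_k\|^2}{2r_n^2}.$$

Mark $j$ if $s_j\ge-n$ and the direction of $\mathbf x-\mathbf y_j$ is clear.

For $t\ge-n$, the expected number of indices with $s_j\ge t$ is exactly $e^{-t}$. Polar coordinates then give (A1) with $I=\theta$.

For (A2), take $\mathbf x^+=\mathbf x+r_n\sqrt{K/n}\,\mathbf g/\|\mathbf g\|$, and let $\mathbf e_j$ point from $\mathbf x$ to $\mathbf y_j$. On $\mathcal L_K(\mathbf x)$, the distances to $\mathbf x$ are $r_n(1+o_P(1))$, and

$$\frac{\|\mathbf x^+-\mathbf y_j\|^2}{\|\mathbf x-\mathbf y_j\|^2}=1+\frac{K-2\sqrt K\langle\mathbf e_j,\mathbf g\rangle+o_P(1)}n .$$

Both relations in (A2) follow.

For (A3), with probability tending to one, $\mathcal L_K(\mathbf x)$ has at most $\ln n$ members, all at distance $r_n(1+O(n^{-1}\ln n))$ from $\mathbf x$. For an unmarked member $j$, inequality (11) holds with some $k\ne j$ and $\eta\ge n^{-3/4}/2$. So $s_k>s_j$ and $\|\mathbf y_j-\mathbf y_k\|^2\le Cr_n^2n^{-1/4}\ln n$. Iterating, we reach a marked index within distance $o(r_n)$.

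Theorem 1 gives $\limsup\mathbb Em\le\gamma+\ln\theta$. On the other hand,

$$\frac{nG(\Lambda_n)}{r_n^2}=\mathbb Ee^{-2m/n}\ge1-\frac{2\,\mathbb Em}n,\qquad\frac{nZ_n}{r_n^2}=1-\frac{2\gamma}n+O(n^{-2}).$$

The hypothesis thus gives $\liminf\mathbb Em\ge\gamma-E$. Therefore $\theta\ge e^{-E}$.

For the last statement, take a Haar-random lattice. By (F4) and the union bound, $m$ tends in law to a standard Gumbel variable, and $\mathbb P(|m|>t)\le2e^{-t}$. Hence the mean of $G$ is $Z_n(1+o(1/n))$. Any lattice sequence within $o(1/n)$ of the infimum therefore satisfies the hypothesis with $E=0$. ∎

## VII. Conclusions

For Gaussian quantizers at a fixed rate, and for lattice quantizers, distortion within $o(1/n)$ of the minimum determines the limiting decoding error curve. Optimal lattices attain the best dispersion. Optimal Gaussian codebooks do so exactly up to $\frac12\log_23$ bits per symbol. Above that rate their norms must fluctuate, which widens the decoding transition.

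Our proofs give no rate of convergence and do not cover finite alphabets, where the perturbation in (A2) is unavailable. For $\epsilon>1/2$ at a finite rate, we have only bounded $\Psi_R(\epsilon)$.

## VIII. Appendix: Background Knowledge

**(F1)** The density of $b=(\chi_n^2-n)/\sqrt{2n}$ tends uniformly to $\varphi$. If $a/\sqrt n$ is a coordinate of a uniform unit vector in $\mathbb R^n$, then $a$ tends in law to $\mathcal N(0,1)$. Each of $|a|$ and $|b|$ exceeds $\ln n$ with probability at most $Ce^{-c\ln^2n}$.

**(F2)** (Shannon [20].) Uniformly for $z$ in compact subsets of $(0,1)$, a coordinate of a uniform unit vector exceeds $z$ with probability

$$(1+o(1))\frac{(1-z^2)^{(n-1)/2}}{z\sqrt{2\pi n}} .$$

**(F3)** (Slepian [21].) Jointly Gaussian standard normals $\xi_k$ with nonnegative correlations satisfy $\mathbb P(\xi_k\le t_k\text{ for all }k)\ge\prod_k\Phi(t_k)$.

**(F4)** Center balls of volume $V$ at the points of a Haar-random lattice of unit covolume. For fixed $V$, the expected uncovered fraction of space tends to $e^{-V}$ as $n\to\infty$ (Rogers [22]). For all $V$ and $n\ge2$, it is at most $1/(1+V)$ (Athreya [23]; see also [10]).

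## References

[1] C. Gong and X. Wang, "On finite block-length quantization distortion," arXiv:1306.4754, 2013.

[2] J. Wolfowitz, "Approximation with a fidelity criterion," *Proc. 5th Berkeley Symp. Math. Statist. Prob.*, vol. 1, pp. 565–573.

[3] C. Schieler and P. Cuff, "A connection between good rate-distortion codes and backward DMCs," arXiv:1307.7770, 2013.

[4] U. Erez, S. Litsyn, and R. Zamir, "Lattices which are good for (almost) everything," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[5] A. Gupta and S. Verdú, "Operational duality between lossy compression and channel coding," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[6] Z. Zhang, E.-H. Yang, and V. K. Wei, "The redundancy of source coding with a fidelity criterion, Part I: Known statistics," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[7] V. Kostina and S. Verdú, "Fixed-length lossy compression in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

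[8] N. Elkayam and M. Feder, "One shot approach to lossy source coding under average distortion constraints," arXiv:2001.03983, 2020.

[9] P. L. Zador, "Asymptotic quantization error of continuous signals and the quantization dimension," *IEEE Trans. Inf. Theory*, vol. 28, 1982.

[10] O. Ordentlich, "The Voronoi spherical CDF for lattices and linear codes: New bounds for quantization and coding," arXiv:2506.19791, 2025.

[11] S. Hoehner and G. Kur, "On the optimality of random partial sphere coverings in high dimensions," arXiv:2501.10607, 2025.

[12] A. Mulgund, "Stochastic domination of Gaussian maxima: A resolution of the weak simplex conjecture," arXiv:2607.14087, 2026.

[13] A. Ruzmaikina and M. Aizenman, "Characterization of invariant measures at the leading edge for competing particle systems," *Ann. Probab.*, vol. 33, 2005.

[14] M. Talagrand, *Spin Glasses: A Challenge for Mathematicians*. Springer, 2003.

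[15] L. Pronzato and A. Zhigljavsky, "Optimal random quantisers for spherically symmetric distributions," arXiv:2610.11772, 2026.

[16] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[17] Y. Polyanskiy, H. V. Poor, and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[18] G. Poltyrev, "On coding without restrictions for the AWGN channel," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[19] A. Ingber, R. Zamir, and M. Feder, "Finite-dimensional infinite constellations," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[20] C. E. Shannon, "Probability of error for optimal codes in a Gaussian channel," *Bell Syst. Tech. J.*, vol. 38, 1959.

[21] D. Slepian, "The one-sided barrier problem for Gaussian noise," *Bell Syst. Tech. J.*, vol. 41, 1962.

[22] C. A. Rogers, "Lattice coverings of space: The Minkowski–Hlawka theorem," *Proc. London Math. Soc.* (3), vol. 8, 1958.

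[23] J. S. Athreya, "Random affine lattices," *Contemp. Math.*, vol. 639, 2015.
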